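# One Cut Can Be Enough: How Many Cuts Make Class Means Orthogonal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Discontinuous Class Rectification makes the means of $k$ embedded classes orthogonal by cutting out regions of $\mathbb R^d$ and rotating them rigidly. It takes $k-1$ steps, and its guarantee needs the classes to lie in disjoint cones. We ask how many cuts are really needed, with no separation assumption. For $d\ge 2k$ and linearly independent means, we prove that $\Theta(\lceil k/\sqrt d\,\rceil)$ hyperplane cuts are sufficient and, in the worst case, necessary. More generally, the threshold for $c$ cuts and $m$ distinct rotations is $cmd=\Theta(k^2)$. For a single cut we find the exact threshold: when $k\ge5$, rotating one half-space always suffices if and only if $d>\binom k2$. Rotating one quadratic cone suffices for every $d\ge2k$.

## 1 Introduction

A learned representation is easier to read when each class has its own coordinate. The paper *One-Hot Encoding Strikes Back* (hereafter OHE) obtains such coordinates by post-processing a frozen embedding until its class means are orthogonal. Its iterative method, ICR, builds on graded rotations (Dev et al., 2021; Aboagye et al., 2023). Its discontinuous method, DCR, cuts a cone around a class and rotates it. All norms are then preserved, as are all distances within a piece.

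The analysis of DCR assumes that the classes occupy disjoint, well-separated cones, so that each can be moved on its own. Once classes overlap, rotating a piece moves many means at once. It is then unclear whether orthogonality can be reached, and one might expect it to take more pieces than there are classes. We show that it takes far fewer.

The closest tools come from mass partitions. Hobby & Rice (1965) balance $L$ integrals using signs on $L+1$ intervals. Karasev et al. (2016) use nested hyperplane cuts, and Blagojević & Soberón (2018) show that about $2L/d$ such cuts suffice in $\mathbb R^d$. Simon (2011) replaces signs by prescribed elements of a finite group. Orthogonality consists of $\binom k2$ equations, so balancing by signs leads to order $k^2/d$ cuts. We reach the square root of this number by letting the rotations depend on the data.

We prove the following:

1. For $d\ge2k$, any $k$ classes with independent means can be rectified with at most $4k/\sqrt d+3$ cuts. Some need more than $(k-1)/\sqrt{2(d-1)}$.

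2. The trade-off between cuts and distinct rotations is determined up to a constant factor.

3. For $k\ge5$, one cut always suffices exactly when $d>\binom k2$. In that range it also handles means forming a centered simplex, which ICR and DCR cannot orthogonalize.

**Example.** For 10 classes in 64 dimensions, DCR takes nine steps and needs separation. One cut and one rotation suffice, however the classes overlap. For 100 classes in 1024 dimensions, the 99 steps of DCR can be replaced by 13 cuts.

## 2 Algorithmic Framework

The classes are probability measures $\mu_1,\dots,\mu_k$ on $\mathbb R^d$, with $d\ge k\ge2$. For a region $\Omega$, let $A(\Omega)$ be the $d\times k$ matrix whose $j$th column is $\int_\Omega x\,d\mu_j$. The class means are the columns of $V=A(\mathbb R^d)$. Let $\sigma$ be the smallest singular value of $V$, and $V^+$ its pseudoinverse. We write $G(X)=X^\top X$ for the Gram matrix and $\|X\|$ for the operator norm.

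**Cut-and-rotate maps.** Start with the single piece $\mathbb R^d$. A *cut* splits one current piece according to whether $\langle u,x\rangle>0$, for a unit vector $u$. Thus $c$ cuts form a binary tree with $c+1$ pieces, some possibly empty. A *cut-and-rotate map* $f$ applies an element of $SO(d)$ to each piece, and different pieces may share a rotation.

We say that $f$ *rectifies* the classes if the new means $\int f\,d\mu_j$ are nonzero and pairwise orthogonal. A global rotation then aligns them with coordinate axes.

**Sector rectification.** The linear map $M=\sigma V^+$ sends the $j$th mean to $\sigma e_j$, but it is not rigid. We complete it to an isometry $x\mapsto(Mx,Nx)$, as in the usual dilation of a contraction (Halmos, 1950). The cuts then only have to make the class means of the second component vanish. Rotations on $p$ sectors cancel all but $\lfloor k/p\rfloor$ of its coordinates, and signs cancel the rest.

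Here a *sector* $S[a,b]$, for $0\le a\le b\le1$, is the set of $x$ such that $(x_1,x_2)$ has polar angle in $[2\pi a,2\pi b)$.

**Algorithm 1** SectorCR$(\mu_1,\dots,\mu_k,p)$

1. Set $M=\sigma V^+$ and $N=(I-M^\top M)^{1/2}$.
2. Find sectors $S_1,\dots,S_p$ and isometries $y\mapsto(F_iy,E_iy)$, where $E_i$ has $\lfloor k/p\rfloor$ rows, with $\sum_iF_iNA(S_i)=0$ (Lemma 7).
3. Find signs $\varepsilon(x)$ with $\sum_i\int_{S_i}\varepsilon(x)E_iNx\,d\mu_j=0$ for all $j$ (Lemma 8).
4. Map $x\in S_i$ to $(Mx,\ F_iNx,\ \varepsilon(x)E_iNx)$.
5. Replace these isometries by rotations of $\mathbb R^d$ (Lemma 6).

**One-cut rectification.** For a cut with sides $\Omega_u$ and $\Omega_{-u}$, put

$$\Delta=A(\Omega_u)-A(\Omega_{-u}),\qquad T(u)=V^\top V+\Delta^\top\Delta,\qquad W(u)=V^\top\Delta+\Delta^\top V. \tag{1}$$

The matrix $W$ measures the imbalance between the sides. It turns out that it only needs to vanish on one well-chosen hyperplane of $\mathbb R^k$.

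**Algorithm 2** OneCutCR$(\mu_1,\dots,\mu_k,\lambda)$, for $0<\lambda<\sigma^2$

1. Define $y(u)=(T(u)-\lambda I)^{-1}e_1$.
2. Find $u$ such that the quadratic form $W(u)$ vanishes on $(T(u)y(u))^\perp$.
3. Rotate $\Omega_u$ as prescribed by Lemmas 10 and 6.

### 2.1 Properties of Cut-and-Rotate Maps

Complete proofs are in Appendices A and B. We need only the following regularity condition, which allows arbitrary overlap.

**Assumption 1** *Each class has a finite first moment and a density, either on $\mathbb R^d$ or on the unit sphere.*

For $p\ge1$, let $c_p=2p+2\big\lfloor k\lfloor k/p\rfloor/d\big\rfloor+1$.

**Theorem 1 (Few cuts suffice)** *Let Assumption 1 hold, with $d\ge2k$ and $\sigma>0$. For every $p\ge1$, some map with at most $c_p$ cuts and $2p$ distinct rotations makes the class means $\sigma e_1,\dots,\sigma e_k$. If we allow linear isometries into $\mathbb R^{k+d}$ instead of rotations, the first $k$ output coordinates can also be taken to equal $\sigma V^+x$ at every point $x$.*

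*Proof Sketch.* For any $p$ sectors, a convex program cancels all but $k$ directions in total. The KKM lemma moves the sectors until these directions are shared evenly. At most $k^2/p$ equations remain, and every two further cuts solve $d$ of them. $\square$

**Theorem 2 (One cut)** *Let Assumption 1 hold, with $d\ge2k$.*

*(a) If $\sigma>0$ and $d>\binom k2$, the classes can be rectified by rotating one half-space and fixing the other. All new means have length at least $\sigma/\sqrt2$.*

*(b) If $\sigma>0$, the same holds with a quadratic cone $\{x^\top Qx>0\}$ in place of the half-space, without the condition $d>\binom k2$.*

*(c) If $d>\binom k2$ and $\ker V$ is spanned by a vector with nonnegative entries, rotating one half-space still rectifies the classes.*

*Proof Sketch.* Line 2 of Algorithm 2 imposes $\binom k2$ equations that are odd in $u$, so the Borsuk–Ulam theorem solves them. The rotation then comes from an explicit formula. $\square$

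**Theorem 3 (Lower bound)** *Let $b,c,q\ge1$ be integers with $bq\le k-1$ and*

$$c(d-1)<q(k-1)-b\binom q2. \tag{2}$$

*Then there are $k$ classes, with positive continuous densities on the unit sphere and independent means, whose means cannot be made pairwise orthogonal using at most $c$ cuts and $b+1$ distinct rotations. Almost surely, the same holds for all sufficiently large i.i.d. samples from these classes.*

*Proof Sketch.* Make the last class nearly the average of the others. Orthogonality then forces all means nearly to zero. Next flatten the data toward $\mathbb R^q$, which leaves the rotations few useful degrees of freedom. By (2), the cuts cannot supply the missing ones. $\square$

Let $\kappa(k,d)$ be the least number of cuts that suffices for all classes satisfying Assumption 1 with independent means.

**Corollary 4 (The number of cuts)**

*(a) For $d\ge2k$,*
$$\frac{k-1}{\sqrt{2(d-1)}}<\kappa(k,d)\le\frac{4k}{\sqrt d}+3.$$

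*(b) Let $d\ge2k$ and $2\le m\le c+1$. Then $c$ cuts and $m$ distinct rotations suffice for all such classes if $cmd\ge56k^2$, and fail for some if $cmd\le(k-1)^2/2$.*

*(c) For $k\ge5$, we have $\kappa(k,d)=1$ if and only if $d>\binom k2$.*

Exact orthogonality also holds for finite data, although a cut cannot split a point.

**Theorem 5 (Finite data)** *Let $d\ge2k$ and $p\ge1$. Let the classes be uniform on finite subsets of the unit ball, with $\sigma>0$. Suppose no hyperplane through the origin contains $d$ data points, counted with multiplicity. If every class has at least $8\sqrt k\,c_pd/\sigma^2$ points, then at most $c_p$ cuts and $2p$ rotations make the $j$th mean exactly $(\sigma/\sqrt2)e_j$ for all $j$.*

## 3 Bounds at Benchmark Sizes

We ran no experiments. Table 1 evaluates the theorems at the class counts of CIFAR-10 and CIFAR-100.

Table 1: Worst-case number of cuts for arbitrary overlap, and DCR steps for separated classes.

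| $k$ | $d$ | DCR steps | Lower bound on $\kappa$ | Upper bound on $\kappa$ |
|---|---|---|---|---|
| 10 | 64 | 9 | 1 | 1 |
| 100 | 256 | 99 | 5 ($b=c=4$, $q=24$) | 25 ($p=6$) |
| 100 | 512 | 99 | 4 ($b=c=3$, $q=33$) | 17 ($p=4$) |
| 100 | 1024 | 99 | 3 ($b=c=2$, $q=49$) | 13 ($p=3$) |
| 100 | 4950 | 99 | 2 ($b=c=1$, $q=99$) | 7 ($p=1$) |
| 100 | 4951 | 99 | 1 | 1 |

**Compactness.** The compactness score of OHE is the average length of the class means, so it equals $\sigma$ after SectorCR. For instance, means of length $\ell$ with a common cosine $t\ge0$ give $\sigma=\ell\sqrt{1-t}$.

**Simplex means.** Each step of ICR or DCR displaces points only by vectors in the span of the current means. That span never grows, so neither method can rectify dependent means. This case is relevant in practice: for CIDER features on CIFAR-10, OHE reports an average absolute dot product of $0.1111$, the value $1/9$ of a centered regular simplex. The only linear relation among such means is that they sum to zero, so Theorem 2(c) applies.

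## 4 Conclusion & Discussion

Rectification by rigid pieces needs neither separated classes nor one piece per class. The worst-case number of cuts has order $\lceil k/\sqrt d\,\rceil$. For $k\ge5$, it drops to one precisely when the dimension exceeds the number of pairs of classes.

Our cuts come from topological existence theorems, and we give no polynomial-time algorithm to find them. We also make no claim about test accuracy, beyond identifying the linear readout in Theorem 1. The sharp constant in Corollary 4(a) and upper bounds for $k\le d<2k$ remain open. Finally, our hard instances have small $\sigma$, and well-conditioned classes may need fewer cuts.

## A From Gram Matrices to Rotations

We use Brouwer's fixed point theorem and two other classical facts.

- *Borsuk–Ulam.* An odd continuous map from the $n$-dimensional sphere to $\mathbb R^L$ has a zero if $n\ge L$.
- *KKM.* Let $K_1,\dots,K_p$ be closed subsets of the simplex $\{\tau\in\mathbb R^p_{\ge0}:\sum_i\tau_i=1\}$. If every $\tau$ lies in some $K_i$ with $\tau_i>0$, then the $K_i$ have a common point.

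The next lemma lets us work in any dimension and return to $\mathbb R^d$ afterward.

**Lemma 6** *Let $d\ge2k$. Suppose $A_i\in\mathbb R^{d\times k}$ and $A_i'\in\mathbb R^{n\times k}$ satisfy $G(A_i)=G(A_i')$ for $i=1,\dots,m$. Then there are $U_i\in SO(d)$ with $G(\sum_iU_iA_i)=G(\sum_iA_i')$.*

*Proof.* Since $k<d$, two $d\times k$ matrices with equal Gram matrices differ by an element of $SO(d)$. We induct on $m$, the case $m=1$ being trivial.

Let $X'=\sum_{i<m}A_i'$, and choose $X=\sum_{i<m}U_iA_i$ with $G(X)=G(X')$. The columns of $X'$ and $A_m'$ span at most $2k$ dimensions, so their span has a linear isometry $J$ into $\mathbb R^d$. After composing $J$ with a rotation, we may assume $JX'=X$. Choose $U_m$ with $U_mA_m=JA_m'$. Then $X+U_mA_m=J(X'+A_m')$. $\square$

## B Proofs

### B.1 Few Cuts Suffice

The main step is a matrix analogue of the Hobby–Rice theorem. The number $q$ of uncancelled coordinates does not depend on $d$. Its trace estimate is a block form of the fact that leverage scores sum to at most the rank (see, e.g., Cohen et al., 2015).

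**Lemma 7** *Let $\gamma:[0,1]\to\mathbb R^{d\times k}$ be continuous, let $p\ge1$, and let $q=\lfloor k/p\rfloor$. There are $0=t_0\le\dots\le t_p=1$ and matrices $F_i\in\mathbb R^{pd\times d}$, $E_i\in\mathbb R^{q\times d}$ with*

$$F_i^\top F_i+E_i^\top E_i=I,\qquad\sum_{i=1}^pF_i\big(\gamma(t_i)-\gamma(t_{i-1})\big)=0.$$

*Proof.* Describe a partition by its lengths $\tau_i=t_i-t_{i-1}$. Stack the increments $B_i=\gamma(t_i)-\gamma(t_{i-1})$ into a $pd\times k$ matrix $B$.

*Step 1: a convex program.* Fix $0<\eta<1$. Over positive definite block-diagonal matrices $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_p)$ with $d\times d$ blocks, minimize

$$\operatorname{tr}\Lambda-\log\det(\Lambda+BB^\top/\eta)-\eta\log\det\Lambda .$$

This function is strictly convex in $\Lambda$ and jointly continuous in $(\tau,\Lambda)$. It tends to infinity, uniformly in $\tau$, when an eigenvalue of $\Lambda$ tends to $0$ or $\infty$. So the minimizer exists, is unique, and depends continuously on $\tau$.

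Put $\Gamma=(\Lambda+BB^\top/\eta)^{-1}$ at the minimizer. Stationarity says that its diagonal blocks satisfy

$$\Gamma_{ii}=I-\eta\Lambda_i^{-1}. \tag{3}$$

With $X=\eta^{-1/2}\Lambda^{-1/2}B$, we have

$$H:=I-\Lambda^{1/2}\Gamma\Lambda^{1/2}=X(I+X^\top X)^{-1}X^\top,\qquad B^\top\Gamma B=\eta X^\top(I+XX^\top)^{-1}X\preceq\eta I.$$

Thus $0\preceq H\preceq I$ and $\operatorname{rank}H\le k$, so $\operatorname{tr}H\le k$. By (3), $H_{ii}=(1+\eta)I-\Lambda_i$.

*Step 2: equalizing the traces.* The functions $\phi_i(\tau)=\operatorname{tr}H_{ii}$ are continuous and nonnegative, and their sum is at most $k$. If $\tau_i=0$, the $i$th block of $X$ vanishes, so $\phi_i=0$. Hence the closed sets $K_i=\{\tau:\phi_i=\max_l\phi_l\}$ satisfy the KKM condition. At a common point all $\phi_i$ are equal, so each is at most $k/p$.

*Step 3: the limit.* Take such a point for each $\eta$. We have $0\preceq\Lambda_i\preceq(1+\eta)I$, $\Gamma\succeq0$ and $\Gamma_{ii}\preceq I$. So $(\tau,\Lambda,\Gamma)$ converges along a sequence $\eta\to0$. The limit satisfies

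$$B^\top\Gamma B=0,\qquad\Lambda_i(I-\Gamma_{ii})=0,\qquad0\preceq\Lambda_i\preceq I,\qquad\operatorname{tr}(I-\Lambda_i)\le k/p .$$

The last two conditions give $\dim\ker\Lambda_i\le q$. The matrix $I-\Gamma_{ii}$ is positive semidefinite with range in this kernel. It therefore equals $E_i^\top E_i$ for some $E_i$ with $q$ rows.

Write $\Gamma^{1/2}=(F_1\ \cdots\ F_p)$. Then $F_i^\top F_i=\Gamma_{ii}$ and $\sum_iF_iB_i=\Gamma^{1/2}B=0$. $\square$

The next lemma is the join argument of Blagojević & Soberón (2018), adapted to cuts through the origin.

**Lemma 8** *Let Assumption 1 hold. Let $h:\mathbb R^d\to\mathbb R^q$ be integrable for each class, and let $sd>qk$. There are a partition into $s$ sectors and vectors $u_1,\dots,u_s$ such that the function $\varepsilon$, equal to $\operatorname{sign}\langle u_l,x\rangle$ on sector $l$, satisfies $\int\varepsilon h\,d\mu_j=0$ for all $j$.*

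*Proof.* Given a unit vector $(u_1,\dots,u_s)\in\mathbb R^{sd}$, take consecutive sectors of angles $2\pi|u_l|^2$, starting at angle $0$. The $qk$ scalar integrals are odd functions of this vector.

At any parameter value, $\varepsilon(x)$ is locally constant in the parameter for all $x$ outside finitely many hyperplanes. So the integrals are continuous by dominated convergence, and Borsuk–Ulam gives a common zero. $\square$

**Lemma 9** *Let Assumption 1 hold, with $d\ge2k$. For every $N\in\mathbb R^{d\times d}$ and $p\ge1$, there are a tree with at most $c_p$ cuts, a grouping of its pieces into at most $2p$ regions $\Omega_l$, and rotations $Z_l$ with $\sum_lZ_lNA(\Omega_l)=0$.*

*Proof.* Apply Lemma 7 to the continuous curve $\gamma(t)=NA(S[0,t])$, and put $S_i=S[t_{i-1},t_i]$. Apply Lemma 8 with $h(x)=E_iNx$ on $S_i$ and $s=\lfloor qk/d\rfloor+1$. Up to null sets, the regions are $\Omega_{i,\pm}=S_i\cap\{\varepsilon=\pm1\}$.

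The maps $J_{i,\pm}y=(F_iy,\pm E_iy)$ are linear isometries, and

$$\sum_{i,\pm}J_{i,\pm}NA(\Omega_{i,\pm})=0.$$

Indeed, the first block vanishes by Lemma 7 and the second by Lemma 8. Lemma 6, applied to the matrices $NA(\Omega_{i,\pm})$, gives the rotations.

To count cuts, first cut along $x_2=0$. Each of the at most $(p-1)+(s-1)$ other sector boundaries then costs one cut, since it splits a sector of angle at most $\pi$. This uses at most $p+s-1$ cuts and leaves at most $p+s$ sectors. One more cut in each realizes $\varepsilon$. The total is at most $2(p+s)-1=c_p$. $\square$

*Proof of Theorem 1.* The matrix $M=\sigma V^+$ has norm $1$ and satisfies $MV=\sigma I$. Apply Lemma 9 with $N=(I-M^\top M)^{1/2}$. On $\Omega_l$, use the linear isometry $x\mapsto(Mx,Z_lNx)$. The new class means are $(\sigma e_j,0)$, which proves the statement for $\mathbb R^{k+d}$.

Lemma 6 replaces these isometries by rotations of $\mathbb R^d$, keeping the Gram matrix of the means equal to $\sigma^2I$. A global rotation then takes the means to $\sigma e_j$. $\square$

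### B.2 One Cut

**Lemma 10** *Let $T\succ0$, $W$ and $D$ be symmetric $k\times k$ matrices with $T\pm W\succeq0$ and $0\preceq D\preceq T$. Suppose $Dy=Ty$ for some $y\ne0$, and the quadratic form $W$ vanishes on $(Ty)^\perp$. Then there are $a\in[\frac12,1]$ and $R,S\in\mathbb R^{2k\times k}$ with*

$$G(R)=aD,\qquad G(R\pm S)=T\pm W.$$

*Proof.* The statement is invariant under a change of basis of $\mathbb R^k$. Use a $T$-orthonormal basis whose first vector is a multiple of $y$. Then

$$T=I,\qquad D=\begin{pmatrix}1&0\\0&D'\end{pmatrix},\qquad W=\begin{pmatrix}\omega&w^\top\\w&0\end{pmatrix},\qquad0\preceq D'\preceq I.$$

Taking Schur complements in $I\pm W\succeq0$ gives $|\omega|\le1-|w|^2$. Therefore

$$a=\frac{1+|w|^2}{2(1+w^\top D'w)}$$

lies in $[\frac12,1]$.

Choose $R',S'\in\mathbb R^{2k\times(k-1)}$ with orthogonal ranges, $G(R')=aD'$ and $G(S')=I-aD'$. At least two dimensions are orthogonal to both ranges. In them choose $z,z'$ with

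$$|z|^2=|z'|^2=\tfrac12(1-|w|^2),\qquad2\langle z,z'\rangle=\omega,$$

which the bound on $|\omega|$ permits. Set

$$\alpha=S'w+z,\qquad\beta=R'w+z',\qquad R=(\alpha\ \ R'),\qquad S=(\beta\ \ S').$$

Then $R'^\top\alpha=S'^\top\beta=0$. Also $|\alpha|^2=\frac12(1+|w|^2)-a\,w^\top D'w=a$ and $|\alpha|^2+|\beta|^2=1$. Hence $G(R)=aD$ and $G(R)+G(S)=I$.

Finally, $2\langle\alpha,\beta\rangle=\omega$, $R'^\top\beta+S'^\top\alpha=w$ and $R'^\top S'=0$. These say that $R^\top S+S^\top R=W$. $\square$

*Proof of Theorem 2.* For (a) and (c), let $\Omega_u=\{\langle u,x\rangle>0\}$ for unit vectors $u$. For (b), following Stone & Tukey (1942), let $\Omega_u=\{x^\top ux>0\}$ for symmetric matrices $u$ of unit Frobenius norm.

In each case the parameter sphere has dimension at least $\binom k2$. By Assumption 1, $\Omega_u$ and $\Omega_{-u}$ are complementary up to a null set, and $A(\Omega_u)$ is continuous in $u$. In (1), $T$ is even, $W$ is odd, and

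$$4\,G(A(\Omega_{\pm u}))=T(u)\pm W(u). \tag{4}$$

If $\sigma>0$, then $T(u)\succeq\sigma^2I$. In case (c), a null vector of $T(u)$ lies in both $\ker V$ and $\ker\Delta$. But a nonzero, nonnegative $z\in\ker V$ satisfies

$$u^\top\Delta z=\sum_jz_j\int|\langle u,x\rangle|\,d\mu_j>0.$$

So $T(u)\succ0$ in all cases. By compactness we can fix $\lambda>0$ with $T(u)\succ\lambda I$ for every $u$.

Put $y=(T-\lambda I)^{-1}e_1$, so that $y_1>0$, and put $D=\lambda I+e_1e_1^\top/y_1$. Then $Dy=\lambda y+e_1=Ty$. Cauchy–Schwarz for the form $T-\lambda I$ gives $x_1^2\le y_1\,x^\top(T-\lambda I)x$ for all $x\in\mathbb R^k$. Hence $\lambda I\preceq D\preceq T$.

The vectors

$$b_j=e_j-\frac{\lambda y_j}{1+\lambda y_1}\,e_1,\qquad j=2,\dots,k,$$

form a basis of $(Ty)^\perp$, and they are continuous and even in $u$. So $u\mapsto(b_i^\top Wb_j)_{2\le i\le j\le k}$ is an odd continuous map into $\mathbb R^{\binom k2}$. By Borsuk–Ulam it has a zero.

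Apply Lemma 10 at this zero. By (4), the matrices $(R\pm S)/2$ have the same Gram matrices as $A(\Omega_{\pm u})$, and their sum is $R$. Lemma 6 gives rotations of the two sides after which the means have Gram matrix $aD$. This matrix is diagonal, with diagonal entries at least $\lambda/2$. Composing with the inverse of one rotation leaves that side fixed.

In (a) and (b), let $\lambda\uparrow\sigma^2$ and pass to a convergent subsequence of cuts and rotations. The limit has orthogonal means of length at least $\sigma/\sqrt2$. $\square$

### B.3 The Lower Bound

Assume the hypotheses of Theorem 3. Put $r=k-1$, and let $P$ be the orthogonal projection onto $\mathbb R^q\subset\mathbb R^d$.

A *type* is a tree shape with at most $c$ cuts, together with a label in $\{0,\dots,b\}$ for each leaf. There are finitely many types. For a fixed type, the normals $\theta$ of the cuts range over a compact manifold of dimension at most $c(d-1)$. Let $\Omega_i(\theta)$ be the union of the pieces labeled $i$.

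For continuous functions $g=(g_1,\dots,g_r)$ on the unit sphere, let $Y_i(\theta,g)$ be the $q\times r$ matrix with columns $\int_{\Omega_i(\theta)}Px\,g_j(x)\,dx$. Here $dx$ is surface measure. Call a tuple $(Y_i)$ *cancellable* if $\sum_iJ_iY_i=0$ for some linear isometries $J_i$ from $\mathbb R^q$ into a common Euclidean space.

We find hard instances by Baire category, as Alon et al. (2009) did for necklaces.

**Lemma 11** *There are positive continuous probability densities $g_1,\dots,g_r$ with independent means such that $(Y_i(\theta,g))_i$ is not cancellable for any type and any $\theta$.*

*Proof.* *Step 1: counting dimensions.* Consider tuples of $b'+1$ matrices, where $0\le b'\le b$. The set $\mathcal C$ of cancellable tuples is closed, since the isometries can be taken into $\mathbb R^{(b'+1)q}$.

For a cancellable tuple, identify the span of the ranges of the $J_i$ with $\mathbb R^\rho$ so that the first isometry is the standard inclusion. Here $q\le\rho\le(b'+1)q$. The other isometries range over an open subset of a product of Stiefel manifolds, of dimension $b'(\rho q-\binom{q+1}2)$. Because the ranges span $\mathbb R^\rho$, the equation $\sum_iJ_iY_i=0$ imposes $\rho r$ independent linear conditions on the $Y_i$.

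So $\mathcal C$ is a finite union of smooth images of manifolds. The dimension of each falls short of $(b'+1)qr$ by

$$\rho(r-b'q)+b'\binom{q+1}2\ \ge\ qr-b'\binom q2\ >\ c(d-1). \tag{5}$$

The first inequality uses $\rho\ge q$ and $b'q\le r$. The second follows from (2).

*Step 2: perturbing the densities.* Fix a type, a nonempty set $L$ of labels, and an integer $n\ge1$. Let $K$ be the compact set of $\theta$ for which the regions with labels in $L$ have surface measure at least $1/n$, and the other regions have measure zero. Countably many such sets cover all cases. On $K$, only the matrices $Y_i$ with $i\in L$ affect cancellability.

Let $\theta_0\in K$. For each $i\in L$, some spherical cap lies in $\Omega_i(\theta)$ for all $\theta$ in a compact neighborhood $O$ of $\theta_0$. The functions $x_1,\dots,x_q$ are linearly independent on each cap. Using continuous functions supported in these caps, we obtain a linear map $H\mapsto g_H$, defined on $(\mathbb R^{q\times r})^L$, with

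$$Y_i(\theta,g+g_H)=Y_i(\theta,g)+H_i\qquad(i\in L,\ \theta\in O).$$

For fixed $g$, the map $\theta\mapsto Y(\theta,g)$ is Lipschitz. This holds because $g$ is bounded and hemispheres with normals $u,u'$ differ in measure $O(|u-u'|)$.

The perturbations $H$ that give a cancellable tuple for some $\theta\in O$ form the set $\mathcal C-Y(O,g)$. By (5), this set is covered by finitely many locally Lipschitz images of manifolds of dimension less than $|L|qr$. It therefore has measure zero.

Consequently, the set of $g$ that are cancellable at some $\theta\in O\cap K$ has empty interior in the uniform norm. It is also closed, since $O\cap K$ is compact and $\mathcal C$ is closed.

*Step 3: conclusion.* Finitely many neighborhoods $O$ cover each $K$. By Baire's theorem, the $g$ that are never cancellable are dense.

The positive $g$ with independent first moments form an open set. It is nonempty, since it contains $g_j=2+x_j$. Choose $g$ in both sets and normalize each $g_j$. This rescales the $j$th column of every $Y_i$ by the same factor, which does not affect cancellability. $\square$

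*Proof of Theorem 3.* Take $g_1,\dots,g_r$ from Lemma 11. Since $d>r$, some positive continuous probability density $g_0$ has its mean outside the span of their means. For $0<\delta<1$, set

$$g_k=\frac{1-\delta}r\sum_{j=1}^rg_j+\delta g_0,\qquad P_\delta=P+\delta(I-P).$$

Let $\mu_j^\delta$ be the image of $g_j\,dx$ under $P_\delta$. These $k$ classes have independent means.

Suppose that, along a sequence $\delta\to0$, their means can be made pairwise orthogonal with at most $c$ cuts and $b+1$ rotations. Pulling the cuts back by $P_\delta$ gives a tree of the same type, with unit normals $\theta_\delta$. Pass to a subsequence on which the type is fixed, $\theta_\delta\to\theta$, and the rotations converge to $U_0,\dots,U_b$.

The new means then converge to pairwise orthogonal vectors

$$w_j=\sum_iU_iY_i(\theta,g)e_j\quad(j\le r),\qquad w_k=\frac1r\sum_{j\le r}w_j.$$

For $j\le r$ we get $0=\langle w_k,w_j\rangle=|w_j|^2/r$. Hence $\sum_iU_iY_i(\theta,g)=0$, contradicting Lemma 11. So every sufficiently small $\delta$ gives a hard instance.

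To place this instance on the sphere, weight $\mu_j^\delta$ by $|x|$, project radially, and normalize. The resulting densities are positive and continuous. Cut-and-rotate maps are positively homogeneous, so each old or new mean is only multiplied by a positive constant.

Finally, empirical measures converge weakly almost surely. Suppose arbitrarily large samples could be given pairwise orthogonal means. Pass to a subsequence with a fixed type and convergent normals and rotations. The maps are bounded on the sphere and converge locally uniformly outside finitely many hyperplanes, which are null. The limit map would then make the population means pairwise orthogonal, a contradiction. $\square$

*Proof of Corollary 4.* Suppose $1\le b\le c$ and $bc(d-1)\le r^2/2$. Then $b\le r$, so we can write $r/b=q+t$ with an integer $q\ge1$ and $0\le t<1$. We have

$$qr-b\binom q2=\frac{r^2}{2b}+\frac{b(q-t^2)}2>\frac{r^2}{2b}\ge c(d-1),$$

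so Theorem 3 applies. Taking $b=c$ gives the lower bound in (a), since clearly $\kappa\ge1$. Taking $b=m-1$ gives the lower bound in (b).

For the upper bound in (a), take $p=\lceil k/\sqrt d\,\rceil$. Then $c_p\le2\lceil k/\sqrt d\,\rceil+2\lfloor k/\sqrt d\rfloor+1\le4k/\sqrt d+3$.

For the upper bound in (b), suppose $cmd\ge56k^2$. If $c\le7$, then $cm\le56$, so $d\ge k^2$ and Theorem 2(a) applies. If $c\ge8$, take $p=\max(1,\lfloor m/4\rfloor)\ge m/7$. Then $2p\le m$, $2p+1\le3c/4$ and $2k^2/(pd)\le c/4$. So $c_p\le c$, and Theorem 1 applies.

For (c), if $k\ge5$ and $d>\binom k2$, then $d\ge2k$ and Theorem 2(a) applies. If $d\le\binom k2$, use Theorem 3 with $b=c=1$ and $q=k-1$. Condition (2) then reads $d-1<\binom k2$. $\square$

### B.4 Finite Data

*Proof of Theorem 5.* Note that $\sigma\le1$. Put $\delta=\sigma^2/(4\sqrt k)$, and let $\mathcal K$ be the compact convex set of symmetric $k\times k$ matrices with $0\preceq K\preceq4\delta^2I$. For $K\in\mathcal K$, define

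$$M_K=\big(\tfrac{\sigma^2}2I-K\big)^{1/2}V^+,\qquad N_K=(I-M_K^\top M_K)^{1/2}.$$

Then $N_K^2\succeq\frac12I$ and $\|N_K^2-N_0^2\|\le4\delta^2/\sigma^2$. The matrix square root is $1$-Lipschitz on matrices $\succeq\frac12I$. Hence $\|N_K-N_0\|\le4\delta^2/\sigma^2=\delta/\sqrt k$.

By compactness, there is $0<\zeta\le1/d$ such that no hyperplane through the origin comes within distance $\zeta$ of $d$ data points. Replace every point by the uniform distribution on the ball of radius $\zeta$ around it. Apply Lemma 9 to these smoothed classes with $N=N_0$, obtaining regions $\Omega_l$ and rotations $Z_l$.

For the original data, put $E(K)=\sum_lZ_lN_KA(\Omega_l)$. Let $n$ be the smallest class size. A point whose ball meets no cutting hyperplane contributes equally to $E(0)$ and to its smoothed version, and the smoothed sum is zero. There are at most $c_p(d-1)$ other points, and each changes one column by at most $(2+\zeta)/n$. Therefore

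$$\|E(0)\|\le2c_pd/n\le\delta.$$

Each column of $E(K)-E(0)$ has length at most $\delta/\sqrt k$, so $\|E(K)\|\le2\delta$. Thus $K\mapsto G(E(K))$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point $K$.

On $\Omega_l$, use the linear isometry $x\mapsto(M_Kx,Z_lN_Kx)$. The new means have Gram matrix

$$\tfrac{\sigma^2}2I-K+G(E(K))=\tfrac{\sigma^2}2I.$$

Lemma 6 and a global rotation complete the proof. $\square$
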